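# Market Power in Convex Hull Pricing with Heterogeneous Capacities and Network Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex hull pricing minimizes the uplift caused by non-convex costs, but it computes that uplift from bids. For a pool of generators with equal capacities, Sun and Wu equated the best profit from strategic bidding with the Vickrey–Clarke–Groves (VCG) rent. In this letter, we determine the best profit exactly for arbitrary capacities, convex network constraints and non-convex rivals, under three bid formats. We characterize the capacities for which the VCG formula is valid, and show that it requires the start-up bid to be manipulable. With $L$ flow-limited lines, a generator can exceed its VCG rent by at most $L+1$ start-up costs, and this is tight. The bound extends to all coalitions exactly when the network is radial.

## I. Introduction

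When generators have start-up costs, there may be no price that supports the efficient dispatch. Convex hull pricing (CHP) selects the prices that minimize the uplift needed to restore this support [1]. The uplift depends on the bids, and even an idle unit can collect it [2].

Sun and Wu [3] asked how much a generator can gain by misreporting. For a single bus with equal capacities, their main theorem gives the gain as
$$M(i)=c^{\{i\}}(y)-c(y)-P_i, \tag{1}$$
the VCG rent minus the truthful profit. They left heterogeneous capacities and network constraints open. Formula (1) also holds for core-selecting mechanisms [4], [5, Lemma 2], but CHP is not in general core-selecting. Later work studies bidding under extended locational marginal prices [6] and a temporal vulnerability index [7]; we did not have access to the full texts of these two papers. Bidding incentives under uplift are also examined in [8], [9]. We know of no earlier exact formula that covers both unequal capacities and networks.

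Section II sets up CHP on a network. Section III gives such a formula (Theorem 1), and determines when (1) is true (Theorem 2). Section IV treats coalitions, with a tight bound on networks (Theorem 3) and an exact value in the model of [3] (Theorem 4). Section V concludes. All proofs are in the Appendix.

## II. Convex Hull Pricing on a Network: A Brief Revisit

Generator $k$ has capacity $G_k>0$, and $\mathbf e_k$ is the unit vector of its bus. Its cost $f_k:[0,G_k]\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, with $f_k(0)=0$. This allows minimum output levels. The feasible net injections form a closed convex set $\mathcal N$. For a load vector $\mathbf y$, the operator solves
$$c(\mathbf y)=\min\Big\{\sum\nolimits_k f_k(g_k):\ \sum\nolimits_k g_k\mathbf e_k-\mathbf y\in\mathcal N,\ 0\le g_k\le G_k\Big\}.$$
A *pool* has one bus and $\mathcal N=\{0\}$. We write $c^A$ for the minimal cost without the generators in $A$. A hat marks the *relaxed* problem, in which each cost is replaced by its convex envelope. A cost is *two-part* if it has the form
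$$f_k(g)=s_kI(g>0)+v_kg,\qquad s_k\ge0 .$$
Such a cost is concave, and its convex envelope is linear with slope $f_k(G_k)/G_k$.

The dispatch and prices are computed from the bids, and the price vector is a subgradient of $\hat c$ at $\mathbf y$. Consider a generator with true cost $f$, bid $b$, output $g$ and local price $p$. Energy revenue and uplift together give it the profit
$$\pi+b(g)-f(g),\qquad \pi=\max\nolimits_w\{pw-b(w)\}. \tag{2}$$
Ties in the dispatch may be broken by any rule.

Fix a generator $i$ with capacity $G$ and two-part true cost $f$, and let its rivals bid truthfully. We assume that $c^{\{i\}}(\mathbf y)<\infty$ and that some feasible dispatch uses $i$. Its price $p$ is the smallest subgradient of $t\mapsto\hat c(\mathbf y+t\mathbf e_i)$ at $0$. In a pool, this is the rule of [3, Lemma 1].

Put $\hat R(z)=\hat c^{\{i\}}(\mathbf y-z\mathbf e_i)$. The rest of the system enters through two functions that do not depend on the bid of $i$:
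$$h(z)=c^{\{i\}}(\mathbf y)-c^{\{i\}}(\mathbf y-z\mathbf e_i),\qquad \rho(z)=-\hat R'_+(z).$$
The *avoided cost* $h$ is upper semicontinuous and may equal $-\infty$. The output of $i$ always maximizes $h-b$ on $[0,G]$. The *residual price* $\rho$ is nonincreasing. We set $\rho(z)=-\infty$ if $\hat R$ is infinite to the right of $z$.

**Lemma 1:** Let $b:[0,G]\to\mathbb R$ be a lower semicontinuous bid with $b(0)=0$.

1) If $z$ is the smallest maximizer of $pw-b(w)$, then $\rho(z')\ge p$ for $0<z'<z$.
2) If $z>0$, $q\le\rho(z)$, and $qw-b(w)$ has a maximizer $w\le z$, then $p\ge q$.
3) If $b$ is two-part, then $\pi=\{G\rho(G)-b(G)\}^+$.

## III. Strategic Behavior Analysis

As in [3], capacity cannot be misreported and bids are not capped. We consider three nested bid formats:

- *var*: only the variable cost may be misreported;
- *two*: any two-part bid is allowed;
- *all*: any bid as in Lemma 1 is allowed.

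For each format, $V(i)$ denotes the supremum of (2). The market power is $M(i)=V(i)-P_i$, where $P_i$ is the truthful profit. Define
$$W=\max_{z\in[0,G]}\{h(z)-f(z)\}=c^{\{i\}}(\mathbf y)-c(\mathbf y),$$
$$Q=G\rho(G)-f(G),\qquad D=G\rho(G)-h(G).$$
Thus $W$ is the VCG rent, and $P_i=Q^+$ by Lemma 1.

Let $\mu$ be the right derivative of the concave envelope of $h-f$ on $[0,G]$, taken as $-\infty$ where the envelope is $-\infty$ to the right. Put
$$O=\sup_{0<z<G}z\,\{\mu(z)\}^+,\qquad U=\sup_{0<z<G}(G-z)\{-\mu(z)\}^+ .$$
If $\rho(G)=-\infty$, we read $Q+U$ and $D$ as $-\infty$.

Finally, for $g\in[0,G]$ with $h(g)>-\infty$ and $z\in(0,G]$ with $\rho(z)>-\infty$, put
$$T(g,z)=h(g)-f(g)+z\,q(g,z)-h(z),$$
$$q(g,z)=\begin{cases}\rho(z),& z\ge g,\\[2pt] \min\Big\{\rho(z),\dfrac{h(g)-h(z)}{g-z}\Big\},& z<g.\end{cases}$$

**Theorem 1:** For all capacities, rival costs and networks as in Section II,
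$$\begin{aligned}
M^{\rm var}(i)&=\max\{O,\ Q+U\}-P_i,\\
M^{\rm two}(i)&=\max\{W,\ Q+U,\ D\}-P_i,\\
M^{\rm all}(i)&=\max\{W,\ \sup\nolimits_{g,z}T(g,z)\}-P_i .
\end{aligned}$$

Each term corresponds to a strategy. The generator approaches $O$ by overstating its variable cost, and $W$ by overstating its start-up cost. It approaches $Q+U$ by understating its variable cost, which inflates the uplift on unused capacity. It approaches $D$ by bidding as low as it can while staying idle. It approaches $T(g,z)$ by producing $g$ and claiming a lost opportunity at $z$.

If all rivals have convex costs, then $z\rho(z)\le h(z)$, and the last two formulas reduce to (1). In general, the format matters even when capacities are equal.

**Example 1:** Take a pool with load $3$ and three generators, each with capacity $2$ and start-up cost $1$. The variable costs are $0,1,2$. The first generator has $W=3$ and $Q=2$, with $\mu=2$ on $(0,1)$ and $\mu=1$ on $[1,2)$. Hence $M^{\rm var}=0$, whereas (1) gives $1$. So (1) fails in the format *var*, for which it is stated in [3].

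**Example 2:** Take a pool with load $1$ and two generators of capacity $1$. Generator $i$ has zero cost and its rival has $(s,v)=(1,0)$, so $W=1$. For small $\varepsilon>0$, let $i$ bid $0$ on $[0,1-\varepsilon]$, rising linearly to $1-\varepsilon$ at full output. It serves the whole load at price $1$ and earns $2-2\varepsilon$. A convex two-segment bid thus earns almost twice the VCG rent.

For two-part bids, we can say exactly when (1) is valid.

**Theorem 2:** Fix the capacities in a pool, with $\sum_{k\ne i}G_k>G$. In the format *two*, (1) holds for all two-part costs and all loads $0<y\le\sum_{k\ne i}G_k$ if and only if the rivals have a common capacity $H$ and $G/H$ is an integer.

**Remark:** The failure is abrupt. If $G$ is slightly below a common rival capacity, the proof gives costs for which (1) is too small by almost a full start-up cost.

## IV. Market Power Index for Coalitions

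Now let the members of a set $A$, with $c^A(\mathbf y)<\infty$, coordinate their separate bids while the outsiders bid truthfully. Let $V(A)$ be the supremum of their total profit, so that the index of [3] is $M(A)=V(A)-\sum_{j\in A}P_j$. In this section all true costs are two-part.

Consider the lossless DC model on a connected simple graph with positive susceptances, where $L$ lines have flow limits. Let $\Gamma$ be the sum of the $L+1$ largest start-up costs of outsiders, or of all of them if there are fewer.

**Theorem 3:** The following hold for any selection among the CHP prices.

1) If the members share a bus (in particular, if $|A|=1$), or if the network is a tree, then
$$V^{\rm all}(A)\le c^A(\mathbf y)-c(\mathbf y)+\Gamma .$$
2) For every $L\ge0$ and $\varepsilon>0$, there is an instance with $L+1$ rivals, each of start-up cost $1$, in which $V^{\rm var}(i)\ge W+\Gamma-\varepsilon$.
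3) On every graph with a cycle, and for any susceptances, there is an instance with $L=1$, $|A|=2$, $\Gamma=0$ and $c^A(\mathbf y)=c(\mathbf y)$, in which $V^{\rm two}(A)=\infty$.

**Remark:** Adding one constant to all true and bid variable costs leaves profits unchanged. Part 2 therefore does not depend on negative bids. The infinite value in part 3 does use the absence of a fixed bid floor.

We now return to the pool with common capacity $G$. Write $y=(m-1)G+x$ with $0<x\le G$. Let $F_1\le F_2\le\cdots$ be the outsiders' costs at full output. Let $c_A(w)$ be the least true cost at which the members can produce $w$, or $+\infty$ if they cannot. Put $\Delta_0=0$ and
$$\Delta_k=c^A(y-(k-1)G)-c^A(y-kG)\quad(1\le k<m),$$
$$t_k=c^A(y-kG)-c^A(y-kG-x)\quad(0\le k<m).$$

**Theorem 4:** In a pool with equal capacities,
$$V^{\rm two}(A)=\max_{0\le k<m}\max\big\{k\Delta_k-c_A(kG),\ \ kF_{m-k}+t_k-c_A(kG+x)\big\}.$$

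For a single generator this equals $W$. For pairs it corrects Eq. (12) of [3], which asserts the value $c^A(y)-c(y)$. Take $G=1$, $y=2$, two members with zero cost, and two outsiders with $F_1=1$ and $F_2=2$. Then $V^{\rm two}(A)=2$, while $c^A(y)-c(y)=3$.

## V. Concluding Remarks

We have determined the market power of a single generator under single-period CHP, with arbitrary capacities and convex network constraints. Its best profit can lie on either side of the VCG rent, depending on the bid format and the capacities. For coalitions, the topology of the network decides whether start-up costs bound the excess. Exact formulas for coalitions with unequal capacities, and for multi-period bids, remain open.

## Appendix

### A. Proof of Lemma 1

The relaxed cost at load $\mathbf y+t\mathbf e_i$ is $\min_w\{\hat b(w)+\hat R(w-t)\}$. By our assumptions it is finite near $t=0$, so $p$ exists. Let $\bar z$ be a minimizer for $t=0$. A number $r$ is a subgradient at $0$ exactly when $(\bar z,\bar z)$ minimizes $\hat b(w)+\hat R(w')-r(w-w')$. Equivalently,
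$$\bar z\ \text{ minimizes both }\ \hat b(w)-rw\ \text{ and }\ \hat R(w)+rw. \tag{3}$$
The minimizers of $\hat b(w)-rw$ form the convex hull of those of $b(w)-rw$.

For part 1, this gives $z\le\bar z$. The convex function $\hat R(w)+pw$ is nonincreasing on $[0,\bar z]$, so $\rho(z')\ge p$.

For part 2, suppose $p<q$. Monotonicity of the subgradients of $\hat b$ gives $\bar z\le w\le z$. Then (3) gives $p\ge\rho(z)\ge q$, a contradiction.

For part 3, let $a=b(G)/G$, so that $\pi=G\{p-a\}^+$. Part 2 with $z=G$ gives $p\ge\rho(G)$, which settles the case $p\le a$. If $p>a$, then $\bar z=G$, and $r=\max\{a,\rho(G)\}\le p$ also satisfies (3). Minimality of $p$ forces $p=\rho(G)$. ∎

### B. Proof of Theorem 1

*Format var.* Let $b(z)=f(z)+\delta z$. Any maximizer $g$ of $h(z)-f(z)-\delta z$ also maximizes the concave envelope of this function. Hence, for $0<z<G$,
$$\mu(z)\ge\delta\ \text{ if } z<g,\qquad \mu(z)\le\delta\ \text{ if } z\ge g. \tag{4}$$
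By Lemma 1, the profit is
$$\{Q-\delta G\}^++\delta g=\max\{\delta g,\ Q-\delta(G-g)\}.$$
Letting $z$ tend to $g$ in (4) gives $\delta g\le O$ and $-\delta(G-g)\le U$. This proves the upper bound.

Conversely, by (4), a markup $0<\delta<\mu(z)$ forces $g>z$ and earns at least $\delta z$. A markup $\mu(z)<\delta<0$ forces $g\le z$ and earns at least $Q-\delta(G-z)$. Let $\delta\to\mu(z)$ and take the supremum over $z$. The cases $O=0$ and $U=0$ are covered by $\delta=0$.

*Format two, upper bound.* Let $b$ have variable cost $v_i+\delta$, and let $g$ be the output. Optimality of the dispatch gives
$$b(g)-b(z)\le h(g)-h(z)\qquad(0\le z\le G). \tag{5}$$
If $\pi=0$, then (5) with $z=0$ bounds the profit by $W$. Otherwise the profit is
$$G\rho(G)-b(G)+b(g)-f(g). \tag{6}$$
If $g=0$, this is at most $D$, by (5) with $z=G$.

If $g>0$, then (6) equals $Q-\delta(G-g)$. On $(0,G]$, the functions $h-b$ and $h(z)-f(z)-\delta z$ differ by a constant. The latter is therefore maximized over $[0,G]$ at $0$ or at $g$. By (4), $\mu\le\delta$ on $[g,G)$, so (6) is at most $Q+U$.

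For later use, (5) and (6) also give
$$V^{\rm two}(i)\le W+D^+. \tag{7}$$

*Format two, lower bound.* The value $Q+U$ is already approached in the format *var*. If $W>0$, add $W-\varepsilon$ to the true start-up cost; this is the truncation bid of [4], [5]. The generator is then dispatched and earns at least $W-\varepsilon$. If $W=0$, truthful bidding suffices.

To approach $D$, fix a real $t>h(G)$. By upper semicontinuity, $h$ is bounded above and $h<t$ near $G$. So for large $K$, the bid $b(z)=t+K(G-z)$ for $z>0$ is two-part and exceeds $h$ on $(0,G]$. The generator is idle and earns at least $G\rho(G)-t$. Let $t\downarrow h(G)$.

*Format all, upper bound.* Inequality (5) holds for every bid. Take $z$ as in part 1 of Lemma 1. If $z=0$, then $\pi=0$ and the profit is at most $W$. Otherwise, by (5), the profit is at most
$$h(g)-f(g)+pz-h(z). \tag{8}$$
Let $z'\uparrow z$. Then $\rho(z')\ge p$ and $\limsup h(z')\le h(z)$. There are three cases.

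- If $z>g$, then $\liminf T(g,z')$ is at least (8).
- If $z<g$, the choice of $z$ and (5) give $p(g-z)\le b(g)-b(z)\le h(g)-h(z)$. Thus $\liminf q(g,z')\ge p$, and the same conclusion follows.
- If $z=g$, then (8) equals $pg-f(g)$. If some $h(z')=-\infty$, then $T(0,z')=\infty$. Otherwise $T(z',z')\ge pz'-f(z')\to pg-f(g)$.

*Format all, lower bound.* Only $T(g,z)$ remains to be approached. Fix $\varepsilon>0$ and a real $t>h(z)$. Set $b(g)=h(g)-\varepsilon$ if $g>0$, and $b(z)=t$ if $z\ne g$. Give all other positive outputs a large cost $K$. This bid is lower semicontinuous, and $g$ is the only maximizer of $h-b$.

Let $q'=\rho(z)$ if $z\ge g$. Otherwise let $q'=\min\{\rho(z),(b(g)-b(z))/(g-z)\}$. For large $K$, the function $q'w-b(w)$ has a maximizer $w\le z$. Lemma 1 gives $p\ge q'$, so the profit is at least
$$q'z-b(z)+b(g)-f(g).$$
This tends to $T(g,z)$ as $\varepsilon\downarrow0$ and $t\downarrow h(z)$. ∎

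### C. Proof of Theorem 2

*Sufficiency.* Let $G=rH$. Since $V^{\rm two}(i)\ge W$, by (7) it suffices to prove $D\le0$. If $y\le G$, then $\rho(G)=-\infty$ and we are done.

Otherwise $\rho(G)$ is the left derivative of $\hat c^{\{i\}}$ at $y-G$. The rivals with $f_k(H)/H<\rho(G)$ therefore have total capacity less than $y-G$. By concavity, $c^{\{i\}}(y)$ is attained at a vertex, where at most one output lies in $(0,H)$. At this vertex, the rivals with $f_k(H)/H\ge\rho(G)$ produce more than $rH$, so at least $r$ of them run at capacity. Switching off $r$ of these saves at least $G\rho(G)$. Hence $h(G)\ge G\rho(G)$.

*Necessity.* Suppose first that every ordering of the rivals has an initial segment of total capacity exactly $G$. Take such a segment $B$, which is nonempty and proper, and rivals $j\in B$ and $k\notin B$. An ordering that starts with $B\setminus\{j\},k,j$ has consecutive partial sums $G-G_j$, $G-G_j+G_k$ and $G+G_k$. Thus $G_k=G_j$, so all rivals have one capacity, which divides $G$.

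If the condition of the theorem fails, there are therefore a set $B$ of rivals, of total capacity $G_B$, and a rival $k\notin B$ with
$$G_B<G<G_B+G_k .$$
Give each rival $l$ the parameters $s_l=1$ and $v_l=a-1/G_l$, with $a$ large enough that all $v_l\ge0$. Let $y=G+\varepsilon$ for small $\varepsilon>0$. Then $\rho(G)=a$ and $c^{\{i\}}(\varepsilon)\ge1$. Running $B$ at capacity and letting $k$ cover the rest gives
$$c^{\{i\}}(y)\le ay+1-(y-G_B)/G_k .$$
Hence $D\ge(G-G_B)/G_k-a\varepsilon>0$. Choosing $s_i\ge c^{\{i\}}(y)$ and $v_i=0$ gives $W=0$, so (1) fails by Theorem 1. ∎

### D. Proof of Theorem 3

*Part 1.* For a vector $\mathbf z$ of members' outputs, let $R(\mathbf z)=c^A(\mathbf y-\sum_jz_j\mathbf e_j)$, and define $\hat R(\mathbf z)$ likewise. Apart from the output bounds, the constraints of the linear program for $\hat R$ involve only $L+1$ linear forms. An optimal vertex thus has at most $L+1$ outputs strictly between their bounds. Only these have $f_k\neq\hat f_k$, and $f_k-\hat f_k\le s_k$. This gives a standard duality gap estimate (cf. [10]):
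$$R(\mathbf z)\le\hat R(\mathbf z)+\Gamma .$$

Fix the bids. Let $p_j$ be the price of member $j$, and let $\mathbf g$ and $\bar{\mathbf z}$ be the members' outputs in the dispatch and in a relaxed optimum. As in (3), $\bar z_j$ minimizes $\hat b_j(w)-p_jw$, and $\bar{\mathbf z}$ minimizes
$$\Phi(\mathbf z)=\hat R(\mathbf z)+\sum\nolimits_jp_jz_j .$$
Let $z_j\le\bar z_j$ be the smallest maximizer of $p_jw-b_j(w)$. By (2) and optimality of the dispatch, the total profit is at most
$$\sum\nolimits_jp_jz_j+R(\mathbf z)-R(\mathbf g)-\sum\nolimits_jf_j(g_j)\le\Phi(\mathbf z)+\Gamma-c(\mathbf y).$$
Since $\Phi(\mathbf 0)\le c^A(\mathbf y)$, it remains to prove $\Phi(\mathbf z)\le\Phi(\mathbf 0)$.

If the members share a bus, $\Phi$ is a convex function of $\sum_jz_j$ that is minimized at $\sum_j\bar z_j$. The claim follows.

On a tree, let $\xi$ collect the outsiders' outputs $g_k$ and the line flows $\varphi_{uw}$. The only constraints are bounds on the coordinates of $\xi$ and balance at each bus. Put
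$$\Lambda(\xi)=\sum_{k\notin A}\big(\hat f_k(g_k)-p_kg_k\big)+\sum_{(u,w)}(p_u-p_w)\varphi_{uw}+\mathbf p\cdot\mathbf y .$$
If $\xi$ balances $\mathbf z$, then $\Lambda(\xi)=\sum_{k\notin A}\hat f_k(g_k)+\sum_jp_jz_j$. Let $\bar\xi$ accompany $\bar{\mathbf z}$ in the relaxed optimum, and let $\xi^0$ attain $\hat R(\mathbf 0)$. By the subgradient inequality for $\mathbf p$, the point $\bar\xi$ minimizes $\Lambda$ subject to the bounds alone. It therefore minimizes each term separately.

Add a ground node, with one arc to the bus of each generator. The difference $(\bar{\mathbf z},\bar\xi)-(\mathbf 0,\xi^0)$ is a circulation. Every circulation is a sum of flows on simple cycles that agree with its sign on each arc [11]. The members' arcs carry flow only out of the ground node, so each cycle contains at most one of them.

For each member $j$ with $\bar z_j>0$, add to $\xi^0$ the fraction $z_j/\bar z_j$ of every cycle through its arc. The result $\xi$ balances $\mathbf z$ and lies coordinatewise between $\xi^0$ and $\bar\xi$. Therefore
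$$\Phi(\mathbf z)\le\Lambda(\xi)\le\Lambda(\xi^0)=\Phi(\mathbf 0).$$

*Part 2.* Fix $0<\eta<1/2$, $\beta=\eta/(L+1)$ and $0<\tau<\beta\eta/(L+2)$. The buses are $u,o,1,\dots,L$. Line $uo$ has susceptance $1$. For $1\le l\le L$, line $ul$ has susceptance $1$ and limit $\tau$, and line $lo$ has susceptance $\beta$.

Bus $o$ carries a unit load. Each of $o,1,\dots,L$ has a rival with capacity $1$ and $(s,v)=(1,0)$. Generator $i$ is at $u$, with $G=1-\eta$, $s_i=2(L+1)\eta$ and $v_i=0$.

Let $i$ produce $z$, and let $\varphi_l$ be the flow from $u$ to $l$. The DC equations give
$$g_l=\beta\Big(z-\sum\nolimits_{l'}\varphi_{l'}-\varphi_l\Big)-\varphi_l,\qquad\text{so}\quad|g_l-\beta z|<\beta\eta .$$
For $z\le G$ we get $\sum_lg_l\le L\beta<\eta$, so the rival at $o$ must run. For $z\ge\eta$, all the other rivals must run too.

The choice $\varphi_l=0$ for all $l$ is feasible for $0\le z\le1/(1+L\beta)$, an interval that extends beyond $G$. On this interval $\hat R(z)=1-z$, so $\rho(G)=1$. Also $c^{\{i\}}(\mathbf y)=1$. Hence $h\le0$ on $[0,G]$, $h=-L$ on $[\eta,G]$, and $W=0$.

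Let $i$ bid the variable cost $-L/G$. Then $b>0$ on $(0,\eta)$ and $b>-L$ on $[\eta,G]$, so $i$ is idle. Every CHP price at $u$ is at least $\rho(G)$. The profit is thus at least
$$G-b(G)=L+1-(2L+3)\eta,$$
which tends to $\Gamma$ as $\eta\to0$.

*Part 3.* Take a line $uw$ on a cycle and a third bus $o$ on that cycle. Let $\psi$ be the phase angles produced by a unit transfer from $u$ to $w$. They are harmonic at all other buses, so the maximum principle, applied along the cycle, gives $\psi_u>\psi_o>\psi_w$.

Place member 1 at $u$, member 2 at $w$, and the load and one outsider at $o$. By symmetry of the network Laplacian, the flow on $uw$ is $\alpha_1z_1-\alpha_2z_2$. Here $\alpha_1$ and $\alpha_2$ are positive multiples of $\psi_u-\psi_o$ and $\psi_o-\psi_w$.

Write $\omega_j=\alpha_jz_j$. Choose the capacities so that $\omega_1\in[0,12]$ and $\omega_2\in[0,2]$, and impose the limit $|\omega_1-\omega_2|\le1$. Let the load exceed the members' total capacity, and let the outsider's capacity exceed the load. All true costs are zero. For $K>0$, consider the two-part bids
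$$b_1=2K(1-\omega_1/12)\,I(\omega_1>0),\qquad b_2=-K\omega_2 .$$
Since $\hat b_1=0$, the point $\omega_1=\omega_2=2$ is a relaxed optimum, with value $-2K$. It stays feasible under small changes of the loads, so all prices are zero.

In the actual dispatch $\omega_1\le3$, so running member 1 gives a total cost of at least $3K/2-2K=-K/2$. Leaving it idle, with $\omega_2=1$, costs $-K$ and is optimal. By (2), the coalition earns $2K-K=K$, and $K$ is arbitrary. ∎

### E. Proof of Theorem 4

Write $C=c^A$. For an integer $r$ we have $C(rG)=F_1+\dots+F_r$, and comparison with the relaxed cost gives $t_k\ge xF_{m-k}/G$. As in [3, Lemma 2],
$$F_{m-k}\le\Delta_k\le F_{m-k+1}\qquad(1\le k<m). \tag{9}$$
For the left inequality, an optimal vertex for $y-(k-1)G$ has at least $m-k$ units at capacity; switch off the most expensive of them. For the right one, an optimal vertex for $y-kG$ leaves one of the $m-k+1$ cheapest units idle; switch it on.

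By concavity, every optimal dispatch is a convex combination of optimal vertices. Among optimal dispatches, the coalition's profit is a constant minus the true total cost, so it is largest at a vertex. A vertex has $m-1$ *full* units, one *partial* unit at output $x$, and all others idle.

*Upper bound.* Let $\Theta$ be the $m$-th smallest bid at full output. The price is $\Theta/G$. At output $G$, no full unit bids more than an idle one, since otherwise they could be swapped. Hence full units bid at most $\Theta$ and are paid $\Theta$. Idle units bid at least $\Theta$ and are paid nothing. The partial unit $j$ is paid $b_j(x)+\{\Theta-b_j(G)\}^+$. Let $k$ members be full.

Suppose that $j$ is an outsider. If $k=0$, the profit is zero. Otherwise each full member bids at most $\Delta_k$, or it would be replaced by outsiders. By (9), $m-k$ outsiders also bid at most $\Delta_k$. Thus $\Theta\le\Delta_k$, and the profit is at most $k\Delta_k-c_A(kG)$.

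Suppose that $j$ is a member. One of the $m-k$ cheapest outsiders is idle, so each full member bids at most $F_{m-k}$. Thus $\Theta\le F_{m-k}$. It remains to show that $j$ is paid at most $t_k$.

If $b_j(G)\ge\Theta$, this follows by comparing with the dispatch in which outsiders replace $j$. Otherwise, since fewer than $m$ bids lie below $\Theta$, some full unit $l$ bids exactly $\Theta$.

- If $l$ is a member, switch it off, raise $j$ to $G$, and redispatch the outsiders. Optimality gives $b_j(x)+\Theta\le b_j(G)+t_k$.
- If $l$ is an outsider, then $\Theta\le F_{m-k-1}\le\Delta_{k+1}$. Raise $j$ to $G$ and redispatch the outsiders. Optimality gives $b_j(x)-b_j(G)\le t_k-\Delta_{k+1}$.

In both cases $j$ is paid at most $t_k$.

*Lower bound.* Members not mentioned below bid a prohibitive start-up cost. A *block bid* at level $\theta$ is a two-part bid with $b(G)=\theta$ and a start-up cost so large that, if $x<G$, no optimal vertex assigns it output $x$. Every unit is paid at least its bid.

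For the first term, let $k\ge1$ members attaining $c_A(kG)$ submit block bids at $\Delta_k-\varepsilon$. Running $l$ of them costs $l(\Delta_k-\varepsilon)+C(y-lG)$. By (9), this strictly decreases for $l\le k$. All of them run, and the profit is at least $k\Delta_k-c_A(kG)-k\varepsilon$. The case $k=0$ is trivial.

For the second term, put $F=F_{m-k}$. Let $c_A(kG+x)$ be attained by $k$ full members and a member $j$ at $x$. We may assume $t_k>f_j(x)$, since otherwise the first term is at least as large, by (9). The $k$ members submit block bids at $F-\varepsilon$. Member $j$ submits the two-part bid given by
$$\begin{cases}b_j(x)=t_k-\varepsilon,\quad b_j(G)=F,&\text{if }t_k>xF/G,\\ b_j(z)=(F-\varepsilon)z/G,&\text{if }t_k=xF/G.\end{cases}$$
The first case occurs only if $x<G$, and its start-up cost is nonnegative for small $\varepsilon$.

Put $S=k(F-\varepsilon)+C(y-kG)$. Running all blocks with $j$ at $x$ costs $S-t_k+b_j(x)<S$. By (9), a vertex at which the members produce $lG$ with $l\le k$ costs at least $S$. With $j$ at $x$, dropping a block calls in an outsider at cost at least $F$, which is strictly worse. So all blocks run, and the output of $j$ lies in $[x,G]$.

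In the first case, running $j$ at $G$ is infeasible or costs $S+F-\Delta_{k+1}\ge S$. Hence $j$ produces $x$. In the second case, $b_j-f_j$ is convex, vanishes at $0$, and is positive at $x$ for small $\varepsilon$. It is therefore nondecreasing on $[x,G]$.

In both cases the profit is at least $kF+t_k-c_A(kG+x)-(k+1)\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
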